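# From power to exponential inverse utilities: Demixing the weight function of a biased sample with a known or an unknown exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the empirical pricing kernel model, the weight function of a biased sample is determined by a mixture of inverse utility functions. We estimate the mixing density at an interior point, assuming that it has $r$ bounded derivatives on a known compact interval of positive numbers. For exponential inverse utilities, Ritov and Härdle obtained upper and lower bounds that are far apart. We treat the whole power family, in which the exponential has exponent $\beta=0$. When $\beta$ is known and the mixture is given approximately on an interval containing $0$, we characterize consistency and find the asymptotic minimax error with its exact constant, uniformly over compact sets of admissible exponents. For a biased sample on a suitable compact range of returns, the rate at $\beta=0$ is $(\log\log n/\log n)^r$. When $\beta\le0$ is unknown, $r\ge2$ and the smoothness bound is not too small, the minimax rate becomes $\log\log n/\log n$, whatever the value of $r$. At a fixed $\beta<0$, however, not knowing the exponent costs nothing asymptotically.

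**Key Words and Phrases:** Biased sample. Mixing density. Inverse problem. Power utility. Exact minimax constant. Adaptation.

**AMS subject classification:** 62C20, 62G07, 62P20, 41A20.

## 1 Introduction

The observations $X_1,\dots,X_n$ of a biased sample are drawn from a reweighted version

$$p(x)=\frac{q(x)w(x)}{\int q(y)w(y)\,dy}\tag{1}$$

of a reference density $q$. Vardi (1985) studied known weights $w$, and Gilbert, Lele and Vardi (1999) allowed them to contain a parameter. In the empirical pricing kernel (EPK) model of Detlefsen, Härdle and Moro (2007), $q$ is the risk neutral density and the parameter is a density $f$ of investor types. The weight is $w=\psi'\circ\psi^{-1}$, where $\psi(u)=\int g(u;\xi)f(\xi)\,d\xi$ and $g(\cdot;\xi)$ is the inverse utility of type $\xi$.

Ritov and Härdle (2007, 2010), hereafter RH, asked how well $f(s)$ can be recovered. In Section 4.2 of their 2007 paper they consider, in a different parametrization and with $\beta\ge0$,

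$$g_\beta(u;\xi)=1+\frac{(1+\beta u\xi)^{1/\beta}-1}{\xi},\qquad g_0(u;\xi)=1+\frac{e^{u\xi}-1}{\xi}.\tag{2}$$

These invert shifted power utilities with exponent $\beta$ and shifted logarithmic utilities. RH note that $f$ is not identified if $1/\beta$ is a positive integer. Their main result, Theorem 4.1, concerns $\beta=0$. It assumes that $\psi$ is estimable at a polynomial rate and that $f$ has two bounded derivatives, and its proof takes the support of $f$ to be bounded. It states that, for suitable constants $c$, an error of order $(\log n)^{-c}$ is attainable and one of order $n^{-c/\log\log n}$ is not. The proof of the upper bound gives $c<1$.

Apart from the gap between these bounds, the theorem requires the exponent to be exactly $0$, although the unidentified exponents $1,\frac12,\frac13,\dots$ accumulate there. We close the gap and relax this requirement:

(i) For a known exponent, one formula gives the asymptotic minimax error with its constant. It holds uniformly in $\beta$, including near $0$ and near the unidentified exponents.

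(ii) For an unknown exponent $\beta\le0$, the rate $\log\log n/\log n$ is attainable with two derivatives. This is still faster than the rate proved by RH. Provided the smoothness bound is not too small, it is optimal, and further derivatives do not improve it.

(iii) This loss is confined to exponents of order $\log\log n/\log n$ or less. At negative exponents of larger order, an estimator that does not use $\beta$ attains the constant in (i).

We also obtain an exact version, for the family (2), of the uncertainty principle described by RH.

Logarithmic demixing rates are familiar when the kernel is known. Zhang (1995) obtained powers of $\log n$ in discrete exponential families, and Hengartner (1997) obtained the rate $(\log\log n/\log n)^r$ in $L_2$ for Poisson mixtures. See also Roueff and Rydén (2005) and Rebafka and Roueff (2015). The order of the error at $\beta=0$ is thus the expected one. Lee and Kennedy (2026) and Fathallah (2026) find rates for known binomial and Poisson kernels that change with $n$. A loss of rate caused by an unknown kernel parameter was shown in deconvolution by Butucea and Matias (2005). These papers do not cover the family (2).

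Our tools are classical. The link between estimation and optimal recovery is that of Micchelli and Rivlin (1977) and Donoho (1994). The constants are those of Favard, Achieser and Krein, which appear with the same local factor as at $\beta=0$ in polynomial approximation (Timan, 1963). We use rational interpolation with equilibrium poles (Walsh, 1969; Gonchar, 1969) and almost analytic extensions (Dyn'kin, 1993). One lower bound matches moments by Gauss quadrature, as in Wu and Yang (2020).

Section 2 describes the model and the estimator. Section 3 gives the results. The longer proofs are in two appendices.

## 2 EPK: The model and a midrange estimator

Fix $0<a<s<b$, an integer $r\ge1$ and $L>0$. Let $\mathcal F$ be the set of probability densities on $S=[a,b]$ whose derivative of order $r-1$ is Lipschitz on $S$ with constant $L$. This set is compact in the supremum norm, and derivatives up to order $r$ are uniformly bounded on it.

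Fix a window $J=[u_0,u_1]$ of positive length that contains $0$. Let $\mathcal B$ be a compact interval of exponents, containing $0$, such that $1+\beta ub>0$ on $\mathcal B\times J$. Put $\mathcal B_-=\mathcal B\cap(-\infty,0]$. We write $\|\cdot\|_J$ for the supremum norm on $J$, and $C,c$ for positive constants that may change from line to line.

Let $\psi_{\beta,f}(u)=\int g_\beta(u;\xi)f(\xi)\,d\xi$. For $|\beta u\xi|<1$,

$$g_\beta(u;\xi)=1+\sum_{j\ge1}c_ju^j\xi^{j-1},\qquad c_j=c_j(\beta)=\frac1{j!}\prod_{i=0}^{j-1}(1-i\beta).\tag{3}$$

As in RH, we begin with a preliminary estimate $\hat\psi$. We assume only that $\|\hat\psi-\psi_{\beta,f}\|_J\le\delta$, where $0<\delta<1$. Let $\mathcal E(\beta,\delta)$ be the minimax error for $f(s)$, the worst case being taken over $f\in\mathcal F$ and all such $\hat\psi$.

Call $f\in\mathcal F$ *feasible* if $\psi_{\beta,f}$ is within $\delta$ of $\hat\psi$. The *midrange estimator* is the midpoint between the smallest and the largest feasible value of $f(s)$. Its error is at most half their difference, which we call the *half-range*. Two mixtures within $2\delta$ of each other are both feasible when $\hat\psi$ is their average. Hence the midrange estimator is minimax, and

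$$\mathcal E(\beta,\delta)=\tfrac12\sup\big\{|f_1(s)-f_2(s)|:\ f_1,f_2\in\mathcal F,\ \|\psi_{\beta,f_1}-\psi_{\beta,f_2}\|_J\le2\delta\big\}.\tag{4}$$

If the exponent is known only to lie in $\mathcal B_-$, we use the midrange over all feasible pairs $(\beta,f)$. The minimax error $\mathcal E^*(\delta)$ is then given by (4), with the supremum taken over two pairs $(\beta_1,f_1)$ and $(\beta_2,f_2)$. Throughout,

$$\ell=\log(1/\delta),\qquad M=\ell/\log\ell .$$

## 3 EPK: Exact rates of convergence

### 3.1 Power and exponential inverse utilities with a known exponent

For $\beta\ne0$ define $k\in(0,1)$ and $\theta_\beta\in(0,1)$ by

$$k^2=\frac{|\beta|(u_1-u_0)(b-a)}{\max\{(1+\beta u_0a)(1+\beta u_1b),\ (1+\beta u_0b)(1+\beta u_1a)\}},\qquad \theta_\beta=\exp\Big\{-\pi\frac{K(\sqrt{1-k^2})}{K(k)}\Big\},$$

where $K(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$. Since $\theta_\beta\sim k^2/16$ as $\beta\to0$, the ratio $\rho_\beta=\theta_\beta/|\beta|$ extends to a positive continuous function on $\mathcal B$. Put

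$$\sigma_j=|c_j|\rho_\beta^{\,j},\qquad N=N(\beta,\delta)=\max\{j\ge0:\sigma_j\ge\delta\}.\tag{5}$$

The number $N$ counts the generalized moments of $f$ that $\hat\psi$ reveals. Their resolution is spread over $S$ according to the probability density

$$\varphi_\beta(\xi)\ \propto\ \{(\xi-a)(b-\xi)(1+\beta u_0\xi)(1+\beta u_1\xi)\}^{-1/2}.$$

Let $A_r=\frac4\pi\sum_{j\ge0}(-1)^{j(r+1)}(2j+1)^{-r-1}$ be the Favard constant. In particular, $A_2=\pi^2/8$.

**Theorem 3.1** *Let $(\beta,\delta)$ run through any sequence in $\mathcal B\times(0,1)$. Then $\mathcal E(\beta,\delta)\to0$ if and only if $N\to\infty$, and in that case*

$$\mathcal E(\beta,\delta)=\{1+o(1)\}\,\frac{A_rL}{\{\pi N\varphi_\beta(s)\}^{r}}.\tag{6}$$

Appendix A contains the proof.

To evaluate $N$, note that $\log(1/\sigma_j)=j\log\min(j,1/|\beta|)+O(j)$ if $\beta\le0$ or $j\le1/\beta$. Also, for $\beta\ne0$, $\alpha=1/\beta$ and $j>\max(\alpha,0)$,

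$$\sigma_j=\tau\,\theta_\beta^{\,j}\,\frac{\Gamma(j-\alpha)}{|\beta|\,j!},\qquad \tau=\frac1{|\Gamma(1-\alpha)|}.\tag{7}$$

These formulas give the following equivalents as $\delta\to0$.

| Exponent | $N\sim$ |
|---|---|
| $\beta=0$ | $\ell/\log\ell$ |
| $\beta\to0$ with $\beta<0$ | $\ell/\log\min(\ell,-1/\beta)$ |
| $\beta\to\beta_*\notin\{0,1,\frac12,\frac13,\dots\}$ | $\ell/\log(1/\theta_{\beta_*})$ |
| $\alpha\to\infty$ through integers | $\min(\alpha,\ell/\log\ell)$ |
| $\alpha\to i\in\{1,2,\dots\}$ with $\lvert\alpha-i\rvert/\delta\to\infty$ | $\log(\lvert\alpha-i\rvert/\delta)/\log(1/\theta_{1/i})$ |

Thus every fixed identified exponent $\beta\ne0$ has the rate $\ell^{-r}$, which is faster than the rate at $\beta=0$.

In the setting of RH we have $\beta=0$, $r=2$ and $\|\hat\psi-\psi\|_J=O_p(n^{-\gamma})$. Take $\delta=n^{-\gamma}\log n$. With probability tending to one, the error of the midrange estimator is at most

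$$\{1+o(1)\}\,\frac{\pi^2L(s-a)(b-s)}{8\gamma^2}\Big(\frac{\log\log n}{\log n}\Big)^2.\tag{8}$$

No smaller constant can be guaranteed from accuracy $n^{-\gamma}$ alone.

### 3.2 An unknown exponent

We now suppose only that $\beta\in\mathcal B_-$, so each type is at least as risk averse as its logarithmic counterpart. Let $L_0$ be the infimum of $\|f^{(r)}\|_S$ over infinitely differentiable densities with compact support in $(a,b)$.

**Theorem 3.2** *Suppose that $r\ge2$ and that $\mathcal B$ contains negative numbers. Let $\delta\to0$.*

*(a) $\mathcal E^*(\delta)=O(1/M)$.*

*(b) If $L>L_0$, then $\liminf M\mathcal E^*(\delta)>0$.*

*(c) If the true exponent $\beta=\beta(\delta)\in\mathcal B_-$ satisfies $|\beta|M\to\infty$, then the half-range over all feasible pairs is at most $\{1+o(1)\}\mathcal E(\beta,\delta)$, uniformly in $f$ and $\hat\psi$.*

The proof is in Appendix B. The lower bound compares the exponents $0$ and $-\varepsilon/M$. A vanishing doubt about the exponential form is therefore enough to change the rate from $M^{-r}$ to $M^{-1}$. We do not determine the exact constant of $\mathcal E^*$, and we do not treat unknown positive exponents.

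### 3.3 Estimation from the biased sample

Let $q$ be a known, positive, continuously differentiable density on $I=[x_0,x_1]$, where $x_0<1<x_1$. Assume that $I$ lies in the interior of $\psi_{\beta,f}(J)$ for all $(\beta,f)\in\mathcal B\times\mathcal F$. This holds if $u_0<0<u_1$ and $I$ is short enough. We observe an i.i.d. sample from (1), with $w=\psi'\circ\psi^{-1}$ and $\psi=\psi_{\beta,f}$.

The relevant window is now $J_f=\psi^{-1}(I)$, which depends on the parameter. Compute $\theta_\beta$ and $\varphi_\beta$ from this window, and set

$$\mathcal E_n(f)=\frac{A_rL}{\{\pi N_n\varphi_\beta(s)\}^r},\qquad N_n=\begin{cases}\log n/(2\log\log n),&\beta=0,\\ \log n/\{2\log(1/\theta_\beta)\},&\beta\ne0.\end{cases}$$

**Theorem 3.3** *(a) For a fixed and known $\beta\in\mathcal B\setminus\{1,\frac12,\frac13,\dots\}$,*

$$\lim_{n\to\infty}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}\ \frac{\mathrm E|\hat f(s)-f(s)|}{\mathcal E_n(f)}=1 .$$

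*(b) If $r\ge2$, $L>L_0$ and $\mathcal B$ contains negative numbers, then*

$$\inf_{\hat f}\ \sup_{\beta\in\mathcal B_-,\,f\in\mathcal F}\mathrm E|\hat f(s)-f(s)|\asymp\frac{\log\log n}{\log n}.$$

*One estimator attains this rate and also attains the limit in (a) at every fixed negative $\beta\in\mathcal B$.*

**Proof.** Uniformly in the parameters, $\psi'$ and $p/q$ are bounded away from zero, and each of their derivatives is bounded. The Landau–Kolmogorov inequality on an interval shows that, within a family with uniform bounds on each derivative, $\|y\|\le\eta$ implies $\|y'\|\le C_\varepsilon\eta^{1-\varepsilon}$ for every $\varepsilon>0$.

Suppose that two mixtures differ by $O(n^{-1/2-\varepsilon})$ on a subinterval of $J$ containing both of their windows. Then their derivatives, their inverses and hence the densities $p$ differ by $o(n^{-1/2})$. The total variation distance between the laws of the two samples tends to zero. Every estimator therefore has risk at least $\{\frac12-o(1)\}|f_1(s)-f_2(s)|$ at one of the two parameters.

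For (b), apply this to Theorem 3.2(b). For (a), apply it to the pair built in Appendix A.2, which converges to the uniform density $f_*$, using a window slightly larger than $J_{f_*}$. Then shrink this window to $J_{f_*}$ and let $\varepsilon\downarrow0$.

For the upper bounds, retain the parameters whose distribution function is uniformly within $\eta_n=(\log n/n)^{1/2}$ of the empirical one. Estimate $f(s)$ by the midrange of the retained values, or by $0$ if there are none. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the true parameter is retained with probability at least $1-2n^{-2}$. The exceptional event contributes $O(n^{-2})$ to the risk.

Outside this event, let $p_1$ be a retained density. Integration by parts gives $\int_{x_0}^x(p_1-p)/q=O(\eta_n)$, so $(p_1-p)/q=O(\eta_n^{1-\varepsilon})$ on $I$. Since $w(1)=1$ and $\psi^{-1}(x)=\int_1^x dy/w(y)$, the same bound holds for the difference of the weights, of the inverses, and of the mixtures on $J_f$. Thus all retained parameters are feasible for $\hat\psi=\psi$ and $\delta=n^{-1/2+\varepsilon}$, on any window inside $J_f$.

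By compactness it suffices to consider true densities converging to some $f_*\in\mathcal F$. Apply Theorem 3.1, or Theorem 3.2(c), on a fixed window slightly smaller than $J_{f_*}$. Then let the window grow to $J_{f_*}$ and let $\varepsilon\downarrow0$. For the rate in (b), apply Theorem 3.2(a) on a neighborhood of $0$ contained in all the windows. □

### 3.4 The uncertainty principle

Let $D(\beta,\delta)$ be the least number of terms in an approximation $\sum_j\gamma_j(\xi)h_j(u)$ of $g_\beta$ with uniform error at most $\delta$ on $J\times S$. This is the number of regressors in Assumption A2 of RH, which controls the variance of their estimator of $\psi$. They argue that when this number is small, demixing must be hard. The following makes the trade-off exact.

**Theorem 3.4** *Along any sequence in $\mathcal B\times(0,1)$ with $N\to\infty$, we have $D(\beta,\delta)\sim N$. Consequently*

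$$\mathcal E(\beta,\delta)\,D(\beta,\delta)^r\sim A_rL\{\pi\varphi_\beta(s)\}^{-r}.$$

## A Appendix: Proof of Theorems 3.1 and 3.4

By passing to subsequences, we may assume that $\beta\to\beta_*$. Write $\varphi=\varphi_{\beta_*}(s)$ and, if $\beta_*\ne0$, $\theta=\theta_{\beta_*}$. Fix $b'>b$ such that $1+\beta ub'>0$ on $\mathcal B\times J$.

We first show that $\hat\psi$ determines the integrals of about $N$ rational functions, and no more. We then find the frequencies that these functions resolve near $s$.

### A.1 A space of rational functions

Let $m\to\infty$ through even integers. A quantity is *negligible* if it is $O(m^{-j})$ for every $j$. Take nodes $v_1,\dots,v_m\in J$, each value occurring an even number of times, and put

$$\mathcal R_m=\Big\{P(\xi)\Big/\prod_{i=1}^m(1+\beta v_i\xi):\ \deg P\le m\Big\}.$$

The relation $z=\frac{a+b}2+\frac{b-a}4(\zeta+\zeta^{-1})$ defines a conformal map $\zeta(z)$ of the complement of $S$ in the Riemann sphere onto the unit disc. The points $\zeta_i=\zeta\{-1/(\beta v_i)\}$, with $\zeta(\infty)=0$, stay in a compact subset of $(-1,1)$. Define

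$$B_m=\prod_{i=1}^m\frac{\zeta-\zeta_i}{1-\zeta_i\zeta},\qquad G_m=-\frac1m\log|B_m|,\qquad T_m=\frac12\big(B_m+B_m^{-1}\big).$$

The function $T_m$ is unchanged by $\zeta\mapsto1/\zeta$. It is therefore rational in $z$, and its poles show that $T_m\in\mathcal R_m$. As a function of $\xi$, the quotient $\{T_m(z)-T_m(\xi)\}/(z-\xi)$ also belongs to $\mathcal R_m$. Since the nodes are paired,

$$|T_m|\le1\text{ on }S,\qquad T_m\ge1\text{ on }\mathbb R\setminus S,\qquad |T_m|\ge\sinh(mG_m)\text{ everywhere}.\tag{9}$$

On $S$ we have $T_m=\cos(\arg B_m)$. The argument changes monotonically by $m\pi$, at a speed of at least $cm$. So $T_m$ has $m$ zeros in $S$, and $|T_m'|\ge cm$ at each.

For $R\in\mathcal R_m$,

$$|R(z)|\le\|R\|_S\,e^{mG_m(z)},\qquad \|R^{(j)}\|_S\le C_jm^{2j}\|R\|_S.\tag{10}$$

The first bound is the maximum principle for $RB_m$. The second follows by Cauchy's estimate on discs of radius $m^{-2}$, because $G_m\le C\operatorname{dist}(z,S)^{1/2}$ near $S$.

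We now choose the nodes. If $\beta_*=0$, take all $v_i=0$. Then $\mathcal R_m$ consists of polynomials, and $G_m=G:=-\log|\zeta|$.

If $\beta_*\ne0$, let $\Lambda=\{-1/(\beta_*v):v\in J\}$, an arc of the extended real line. The Schwarz–Christoffel integral $\pi\int_a^z\varphi_{\beta_*}$ maps the upper half-plane onto a rectangle of base $\pi$ and height $\log(1/\theta)$. It sends $S$ to the base and $\Lambda$ to the top. Let $G$ be its imaginary part, extended by $G(\bar z)=G(z)$. Then $G$ is continuous and harmonic off $S\cup\Lambda$. It vanishes on $S$ and takes its maximum $\log(1/\theta)$ on $\Lambda$.

Hence $G$ is the Green potential, in the complement of $S$, of a positive measure on $\Lambda$. This measure has mass one, because the flux of $G$ through the two sides of $S$ is $2\pi$. Choose the nodes so that the empirical distribution of the points $-1/(\beta_*v_i)$ converges to it. Also fix an even integer $d>|1/\beta_*|+1$ and let at least $d$ nodes be zero. Then $\mathcal R_m$ contains the polynomials of degree at most $d$, and $G_m\to G$ locally uniformly off $\Lambda$.

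In both cases, the normal derivative of $G$ at $s$ is $\pi\varphi$. The odd reflections of $G_m$ across $S$ are harmonic near $s$, so their derivatives converge too. For each $\varepsilon\in(0,\frac14)$ there is therefore a disc around $s$ on which, for large $m$,

$$(1-\varepsilon)\pi\varphi|y|\le G_m(x+iy)\le(1+\varepsilon)\pi\varphi|y|.\tag{11}$$

**Lemma A.1** *Let $N\to\infty$ and $m/N\to\lambda\in(\frac12,2)$. The following hold for large $N$.*

*(a) Suppose $\lambda>1$. For each $u\in J$ there is a real $R\in\mathcal R_m$ with $\|g_\beta(u;\cdot)-R\|_S\le\delta$.*

*(b) Suppose $\lambda<1$. Let $\nu$ be a signed measure on $[0,b']$ of total variation at most $2$, and let $H(u)=\int\{g_\beta(u;\xi)-1\}\,d\nu(\xi)$. If $\|H\|_J\le2\delta$, then $|\int R\,d\nu|\le e^{-cN}\|R\|_S$ for all $R\in\mathcal R_m$.*

**Proof.** Write $\mu_j=\int\xi^jd\nu$.

*The case $\beta_*=0$.* Put $\eta_N=|\beta|+2/N$, so $\eta_N\to0$. By (3), $|c_{j+1}|\le2|c_j|$ for all $j$, and $|c_{j+1}|\le\eta_N|c_j|$ for $j\ge N/2$. By (5), $\delta\le C^N|c_N|$ and $|c_{N+1}|\le C^N\delta$.

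For (a), truncate (3) at degree $m$ in $\xi$. The error is at most $C^m\eta_N^{m-N}\delta\le\delta$.

For (b), we have $H(u)=\sum_{j\ge1}c_j\mu_{j-1}u^j$. The terms with $j>N$ contribute at most $C^N|c_N|$ on $J$, so the partial sum of degree $N$ obeys a bound of the same form. A polynomial of degree $N$ that is bounded by one on a fixed interval has coefficients at most $C^N$. Hence, for $1\le j\le m+1$,

$$|\mu_{j-1}|\le C^N|c_N/c_j|\le C^N\eta_N^{N-m-1}.$$

The coefficients of $R$ are at most $C^m\|R\|_S$, and (b) follows.

*The case $\beta_*\ne0$.* Here $\alpha=1/\beta$ is bounded. It is eventually not a positive integer, since otherwise $N\le\alpha$. By (5) and (7),

$$\delta=\tau\theta^Ne^{o(N)}.\tag{12}$$

Let $Q_\alpha(x)$ be $(1+x)^\alpha$ minus its Taylor polynomial of degree $d$. It is entire in $\alpha$ and vanishes for $\alpha=1,\dots,d$. Therefore $Q_\alpha(x)/x=O(\tau)$ on compact subsets of $\mathbb C\setminus(-\infty,-1]$. Moreover,

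$$g_\beta(u;\xi)=(\text{a polynomial of degree at most }d\text{ in each variable})+Q_\alpha(\beta u\xi)/\xi.\tag{13}$$

Let $J_\eta$ be the closed complex $\eta$-neighborhood of $J$, and let $\mathcal C=\{-1/(\beta v):v\in\partial J_\eta\}$. For small $\eta$, this curve surrounds $[0,b']$ and leaves the poles of $\mathcal R_m$ outside. Given $\varepsilon>0$, we can take $\eta$ so small that $G_m/\log(1/\theta)$ eventually lies between $1-\varepsilon$ and $1+\varepsilon$ on $\mathcal C$.

For (a), fix $u\in J$ and put $Q(z)=Q_\alpha(\beta uz)/z$. Since $J$ contains the segment from $0$ to $u$, the function $Q$ is analytic inside and on $\mathcal C$, and it is $O(\tau)$ on $\mathcal C$. Set

$$R(\xi)=\frac1{2\pi i}\oint_{\mathcal C}\frac{T_m(z)-T_m(\xi)}{T_m(z)(z-\xi)}\,Q(z)\,dz\ \in\mathcal R_m .$$

Cauchy's formula and (9) give $\|Q-R\|_S\le C\tau\theta^{(1-\varepsilon)m}$. By (12), this is below $\delta$ if $(1-\varepsilon)\lambda>1$. Take the real part and add the polynomial in (13).

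For (b), (13) shows that $H$ is a polynomial of degree at most $d$ plus $O(\tau)$ on a fixed complex neighborhood of $J$. Since $\|H\|_J\le2\delta\le\tau$, that polynomial is $O(\tau)$ as well. Thus $H/\tau$ is bounded on the neighborhood, and it is at most $\theta^Ne^{o(N)}$ on $J$. The two-constants theorem and Cauchy's estimate give, for small enough $\eta$,

$$|H'|\le\tau\theta^{(1-\varepsilon)N}\quad\text{on }J_{2\eta}.$$

Near $0$ we have $H'(t)=\sum_j(1-\alpha)_j(-\beta t)^j\mu_j/j!$, where $(\cdot)_j$ is the rising factorial. The hypergeometric function $\Phi(x)={}_2F_1(1,1;1-\alpha;x)$ has coefficients $j!/(1-\alpha)_j$. The quotient $\Phi/\Gamma(1-\alpha)$ is entire in $\alpha$ and analytic in $x\notin[1,\infty)$ (Olver et al., 2010, §15.2). So $\Phi=O(1/\tau)$ on compact subsets of this slit plane. For $v\in J_\eta$,

$$\int\frac{d\nu(\xi)}{1+\beta v\xi}=\frac1{2\pi i}\oint_{\partial J_{2\eta}}\Phi(v/t)H'(t)\frac{dt}t .$$

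Indeed, the power series of the two sides agree near $0$, and $v/t\notin[1,\infty)$ because $J_\eta$ is convex and contains $0$. Substituting $z=-1/(\beta v)$ shows that $|\int d\nu(\xi)/(z-\xi)|\le C\theta^{(1-\varepsilon)N}$ on $\mathcal C$. Cauchy's formula for $R$ and (10) now yield

$$\Big|\int R\,d\nu\Big|\le C\theta^{(1-\varepsilon)N-(1+\varepsilon)m}\|R\|_S .$$

Taking $\varepsilon$ small proves (b). □

Fix $\varepsilon$ and the disc in (11). Let $\chi$ be a smooth function with $0\le\chi\le1$, equal to $1$ near $s$, and compactly supported in the part of $(a,b)$ inside this disc. Put $\chi_\omega(\xi)=\chi(\xi)e^{i\omega\xi}$.

**Lemma A.2** *(a) The integral $\int\chi_\omega R\,d\xi$ is negligible, uniformly over $|\omega|\ge(1+2\varepsilon)\pi\varphi m$ and $R\in\mathcal R_m$ with $\|R\|_S\le1$.*

*(b) Let $F_1$ be a probability measure on $S$, and $F_2$ a probability measure on $\mathbb R$ that integrates $\mathcal R_m$. Both may depend on $m$. Suppose that $\int R\,d(F_2-F_1)$ is negligible, uniformly over $R\in\mathcal R_m$ with $\|R\|_S\le1$. Then $\int\chi_\omega\,d(F_2-F_1)$ is negligible, uniformly over $|\omega|\le(1-2\varepsilon)\pi\varphi m$.*

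**Proof.** Fix $j\ge2$. Multiply $\sum_{l\le j}\chi^{(l)}(x)(iy)^l/l!$ by a smooth cutoff in $y$ that equals $1$ near $0$. This gives an extension $\tilde\chi(x+iy)$ of $\chi$, supported in the disc, with $|\bar\partial\tilde\chi|\le C|y|^j$.

For (a), apply Stokes' formula to $\tilde\chi(z)e^{i\omega z}R(z)$ in the half-plane where $e^{i\omega z}$ decays. By (10) and (11), the integral is at most $C\int_0^\infty y^je^{-\varepsilon\pi\varphi my}dy=O(m^{-j})$ in modulus.

For (b), define

$$R_\omega(\xi)=-\frac1\pi\iint\bar\partial\tilde\chi(z)\,e^{i\omega z}\,\frac{T_m(z)-T_m(\xi)}{T_m(z)(z-\xi)}\,dx\,dy\ \in\mathcal R_m .$$

By the Cauchy–Pompeiu formula, (9) and (11), at every real $\xi$ that is not a pole,

$$|\chi_\omega(\xi)-R_\omega(\xi)|\le C|T_m(\xi)|\int_0^\infty\frac{y^{j-1}e^{(1-2\varepsilon)\pi\varphi my}}{\sinh\{(1-\varepsilon)\pi\varphi my\}}\,dy\le Cm^{-j}|T_m(\xi)|.$$

In particular $\|R_\omega\|_S\le2$, so $\int R_\omega\,d(F_2-F_1)$ is negligible. By (9), $|T_m|\le2+T_m$ on $\mathbb R$. The hypothesis applied to $T_m$ then gives $\int|T_m|\,dF_2\le3+o(1)$, while $\int|T_m|\,dF_1\le1$. Integrating the last display completes the proof. □

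### A.2 The lower bound

Suppose first that $N<j$ for a fixed $j$. Then $|c_j|\le C\delta$. Take a polynomial $h$ with $h(s)\ne0$ that is orthogonal on $S$ to all polynomials of degree below $j$. Taylor's formula in $u$ gives $\|\int g_\beta h\,d\xi\|_J\le C|c_j|$. Adding a small fixed multiple of $h$ to the uniform density shows, by (4), that $\mathcal E$ stays away from zero.

Now let $N\to\infty$ and $m/N\to1+\varepsilon$, and put $\Omega=(1+2\varepsilon)\pi\varphi m$. The Euler spline

$$\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}\cos\{(2j+1)x\}}{(2j+1)^{r+1}}$$

equals $A_r$ at $0$, and its $r$th derivative is $\pm1$ almost everywhere. A suitable Fejér mean $P$ of it is a trigonometric polynomial without constant term, with $|P^{(r)}|\le1$ and $P(0)\ge A_r-\varepsilon$. Put

$$h_0(\xi)=\Omega^{-r}\chi(\xi)P\{\Omega(\xi-s)\},\qquad W(\xi)=\{(\xi-a)(b-\xi)\}^{r+1}.$$

Let $R\in\mathcal R_m$ be the real function for which $h=h_0-WR$ is orthogonal to $\mathcal R_m$ in $L_2(S)$. By (10), $|R|\ge\|R\|_S/2$ on an interval of length $cm^{-2}$. Hence

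$$cm^{-2r-4}\|R\|_S^2\le\int WR^2=\int h_0R .$$

Lemma A.2(a) shows that $\|R\|_S$ is negligible, and (10) shows the same for each derivative of $R$. Therefore

$$\int h=0,\qquad\|h\|_S\to0,\qquad\|h^{(r)}\|_S\le1+o(1),\qquad h(s)\ge\{A_r-\varepsilon-o(1)\}\Omega^{-r}.$$

Let $f_*$ be the uniform density. Then $f_\pm=f_*\pm(1-\varepsilon)Lh$ eventually belong to $\mathcal F$. By Lemma A.1(a) and orthogonality, their mixtures differ on $J$ by at most $2L\delta\int|h|=o(\delta)$. Using (4) and letting $\varepsilon\downarrow0$ gives the lower bound in (6).

The argument works for any density $f_*\ge cW$ that is constant near $s$ and has $\|f_*^{(r)}\|_S<L$. So, for large $L$, (6) remains true if the smoothness condition is imposed on the extension of $f$ by zero to the whole line.

### A.3 The upper bound

Let $N\to\infty$ and $m/N\to1-\varepsilon$, and put $\Omega=(1-2\varepsilon)\pi\varphi m$. Take $f_1,f_2$ as in (4) and set $h=\chi(f_2-f_1)$. By Lemmas A.1(b) and A.2(b),

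$$\sup_{|\omega|\le\Omega}\Big|\int h(\xi)e^{i\omega\xi}d\xi\Big|\quad\text{is negligible}.\tag{14}$$

We use the Favard theorem on the line (Krein, 1938; Achieser, 1956, Chapter V) in the following form. There is $V\in L_1(\mathbb R)$ such that $\int|V|=A_r$ and $\int V(t)e^{-i\omega t}dt=(i\omega)^{-r}$ for $|\omega|\ge1$.

The Fourier transform of $h(\xi)-\Omega^{-r}\int V(t)h^{(r)}(\xi-t/\Omega)\,dt$ vanishes for $|\omega|\ge\Omega$. Elsewhere its modulus is at most $1+A_r$ times that of the transform of $h$. By (14) and Fourier inversion, this difference is negligible. Now $|h^{(r)}|$ is uniformly bounded, and it is at most $2L$ on a fixed neighborhood of $s$. Hence

$$|f_1(s)-f_2(s)|\le\{2A_rL+o(1)\}\Omega^{-r}.\tag{15}$$

Letting $\varepsilon\downarrow0$ completes the proof of Theorem 3.1. □

### A.4 The number of regressors

If $m/N\to1+\varepsilon$, Lemma A.1(a) gives $D\le\dim\mathcal R_m=m+1$.

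Now let $m/N\to1-\varepsilon$, and suppose that $D<m$. There is a signed measure $\nu$ of total variation one, carried by the zeros $\xi_1,\dots,\xi_m$ of $T_m$, that annihilates $\gamma_1,\dots,\gamma_D$. Then $\|\int g_\beta\,d\nu\|_J\le\delta$. Since $g_\beta(0;\cdot)=1$, Lemma A.1(b) applies.

The function $T_m(\xi)/\{T_m'(\xi_i)(\xi-\xi_i)\}$ lies in $\mathcal R_m$, has norm $O(m)$ by (10), and has $\nu$-integral $\nu\{\xi_i\}$. Summing over $i$ gives $1\le Cm^2e^{-cN}$, which fails for large $N$. This proves Theorem 3.4. □

## B Appendix: Proof of Theorem 3.2

Lowering the exponent has the same effect as multiplying the type by a random factor. Let $\beta_1=-t_1$ and $\beta_2=-t_2$, where $0\le t_1\le t_2$, and put $\Delta=t_2-t_1$. If $\Delta=0$, let $Y=1$. Otherwise let

$$Y\sim\frac{t_2}{t_1}\,\mathrm{Beta}\Big(1+\frac1{t_2},\ \frac1{t_1}-\frac1{t_2}\Big)\ \text{ if }t_1>0,\qquad Y\sim t_2\,\mathrm{Gamma}\Big(1+\frac1{t_2}\Big)\ \text{ if }t_1=0 .$$

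In every case,

$$\mathrm EY^j=\prod_{i=1}^j\frac{1+it_2}{1+it_1}=\frac{c_{j+1}(\beta_2)}{c_{j+1}(\beta_1)}.\tag{16}$$

In particular, $\mathrm EY-1$ and $\mathrm E(Y-1)^2$ are both $O(\Delta)$.

### B.1 The lower bound (b)

Take $t_1=0$, $t_2=t=\varepsilon/M$ and $m=\lceil M\rceil$. Let $Z$ be distributed according to the $m$-point Gauss quadrature of $Y$, so that $Y$ and $Z$ share their first $2m-1$ moments. The values of $Z/t$ are the eigenvalues of the Jacobi matrix of the Laguerre weight. Its diagonal entries are $2i+1+1/t$ for $0\le i<m$, and its off-diagonal entries are $\{i(i+1/t)\}^{1/2}$ for $1\le i<m$. Gershgorin's theorem gives

$$|Z-1|\le2mt+2\{mt(1+mt)\}^{1/2}\le C\sqrt\varepsilon .$$

Since $L>L_0$, there is a smooth density $f_2$, compactly supported in $(a,b)$, with $\|f_2^{(r)}\|_S<L$. By mixing in a little of another such density, we can arrange that $2f_2'(s)+sf_2''(s)\ne0$. Define

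$$f_1(\xi)=\mathrm E\{Z^{-1}f_2(\xi/Z)\}.$$

For a small fixed $\varepsilon$, we have $f_1\in\mathcal F$.

By (3) and (16), the Taylor coefficients of $\psi_{0,f_1}$ and $\psi_{-t,f_2}$ agree through order $2m$. For $j>2m$,

$$0<c_j(0)\le c_j(-t)\le\{e(t+1/j)\}^j\le(C/M)^j .$$

The two mixtures therefore differ on $J$ by at most $(C/M)^{2m}=\delta^{2+o(1)}$.

On the other hand, $\mathrm EZ=1+t$, $\mathrm E(Z-1)^2=t+2t^2$ and $\mathrm E(Z-1)^4=O(t^2)$. Expanding $y^{-1}f_2(s/y)$ about $y=1$ gives

$$f_1(s)-f_2(s)=\frac{ts}2\{2f_2'(s)+sf_2''(s)\}+O(t^{3/2}).$$

This is of exact order $1/M$, which proves (b).

### B.2 The upper bound (a)

Consider two pairs $(\beta_1,f_1)$ and $(\beta_2,f_2)$, ordered as above, whose mixtures $\psi_1,\psi_2$ differ by at most $2\delta$ on $J$. Let $F_1$ have density $f_1$. Let $F_2$ be the law of $\xi Y$, where $\xi$ has density $f_2$ and is independent of $Y$. By (16), the Taylor coefficient of order $j+1$ of $\psi_2-\psi_1$ is $c_{j+1}(\beta_1)\int\xi^j\,d(F_2-F_1)$. Note that $c_{j+1}(\beta_1)\ge1/(j+1)!$.

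The function $\psi_2-\psi_1$ is analytic and uniformly bounded on a fixed complex neighborhood of $J$. By the two-constants theorem, it is $O(\delta^{1/2})$ on a fixed disc around $0$. Take an even $m\sim M/5$. Cauchy's estimate shows that, for small $\delta$ and every polynomial $P$ of degree at most $m$,

$$\Big|\int P\,d(F_2-F_1)\Big|\le C^m(m+1)!\,\delta^{1/2}\|P\|_S\le\delta^{1/4}\|P\|_S.\tag{17}$$

*The exponents are close.* Apply (17) to the Chebyshev polynomial $T_m$ of $S$. The function $1+T_m$ is nonnegative on $\mathbb R$, at most $2$ on $S$, and at least $ce^{cm}$ on $[0,a/2]$. Hence

$$\Pr\{Y\le a/(2b)\}\le F_2([0,a/2])\le Ce^{-cM}.$$

To bound this probability from below, suppose that $0<t_1<t_2$. Put $\kappa=1/t_2$, $\kappa'=1/t_1-1/t_2$ and $x=\kappa/(\kappa+\kappa')$. The density of $Y$ at $y\in(0,\frac12]$ is

$$x\kappa'\cdot\frac{\Gamma(\kappa+\kappa'+1)\,x^\kappa}{\Gamma(\kappa+1)\Gamma(\kappa'+1)}\cdot(1-xy)^{\kappa'-1}\cdot y^\kappa .$$

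The first factor equals $\Delta/t_2^2$. For the second, integrate the inequalities $\log z\le(\log\Gamma)'(z+1)\le\log(z+1)$ to get

$$\frac{\Gamma(\kappa+\kappa'+1)}{\Gamma(\kappa'+1)}\ge\Big(\frac{\kappa+\kappa'}e\Big)^\kappa,\qquad\Gamma(\kappa+1)\le(\kappa+1)^\kappa .$$

So the second factor is at least $e^{-\kappa-1}$. The third is at least $e^{-2xy\kappa'}\ge e^{-\kappa}$. It follows that $\Pr\{Y\le a/(2b)\}\ge c\Delta e^{-C/t_2}$. Letting $t_1\downarrow0$ extends this to $t_1=0$. Therefore

$$\Delta\le C\exp(C/t_2-cM).\tag{18}$$

If $Mt_2$ exceeds a large constant, (18) makes $\Delta$ exponentially small in $M$. Otherwise $\Delta\le t_2\le C/M$. In both cases $\Delta=O(1/M)$.

*The densities are close.* By (17), Lemma A.2(b) applies with polynomials, that is, with all nodes zero and $\varphi=\varphi_0(s)$. Let $\Omega=(1-2\varepsilon)\pi\varphi m$. Take an even Schwartz function $\phi_0$ with integral one and Fourier transform supported in $[-1,1]$, and put

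$$\phi(\xi)=\chi(\xi)\,\Omega\,\phi_0\{\Omega(\xi-s)\}.$$

The lemma and Fourier inversion show that $\int\phi\,d(F_2-F_1)$ is negligible. Since $r\ge2$, we also have $\int\phi f_i=f_i(s)+O(M^{-2})$ for $i=1,2$.

Write $\int\phi\,dF_2=\mathrm E\,A(Y)$, where $A(y)=y^{-1}\int\phi(z)f_2(z/y)\,dz$ and $f_2$ is extended by zero. The function $A$ vanishes for $y<a/b$ and is uniformly bounded. On a fixed neighborhood of $1$, its derivative is uniformly bounded and uniformly Lipschitz. Hence

$$|A(y)-A(1)-A'(1)(y-1)|\le C(y-1)^2\quad\text{for all }y>0 .$$

This gives $\mathrm E\,A(Y)=\int\phi f_2+O(\Delta)$. Altogether, $|f_1(s)-f_2(s)|\le C(M^{-2}+\Delta)=O(1/M)$, which proves (a).

### B.3 Adaptation (c)

Take any sequence of true parameters with $|\beta|M\to\infty$, any admissible $\hat\psi$, and any two feasible pairs, ordered as above. We may assume that $\beta\to\beta_*$.

Apply (18) to each feasible pair together with the true pair. This gives $|\beta_i-\beta|\le Ce^{-cM}$ for $i=1,2$. Thus $\Delta\le Ce^{-cM}$ and $\beta_i/\beta\to1$. The second and third rows of the table in Section 3.1 show that $N(\beta_1,\delta)\sim N(\beta,\delta)$, and that these numbers tend to infinity and are $O(\ell)$.

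The measure $F_2$ is carried by $[0,bt_2/t_1]$, which eventually lies in $[0,b']$. By (16) and analytic continuation, $\psi_2=\int g_{\beta_1}\,dF_2$ on $J$. So Lemmas A.1(b) and A.2(b) apply to $F_2-F_1$, with exponent $\beta_1$ and with $m$ and $\Omega$ as in Appendix A.3. They show that $\int\chi_\omega\,d(F_2-F_1)$ is negligible, uniformly over $|\omega|\le\Omega$. For the same frequencies,

$$\Big|\int\chi_\omega\,dF_2-\int\chi_\omega f_2\,d\xi\Big|\le C\Omega\,\mathrm E|Y-1|\le C\Omega\sqrt\Delta ,$$

which is negligible because $m=O(\ell)$. Hence (14) holds for $h=\chi(f_2-f_1)$, and (15) follows. Letting $\varepsilon\downarrow0$ and comparing with (6) proves (c). □
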